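# Gaussian process active search is approximation resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost effective active search asks for a given number of positive points at minimum labeling cost. Its known hardness results use artificial priors that are accessible only through an oracle. They leave open whether efficient policies can do well under an explicit, similarity-based model. We show that in the worst case they cannot even beat random screening. For Gaussian process classifiers with standard kernels, no polynomial-time policy is guaranteed to save an $\epsilon$ fraction of the cost of random screening, even on instances where the optimal policy wastes only an $\epsilon$ fraction of its queries. This holds for every constant prevalence $p\le 1/2$, unless 3SAT with $m$ clauses can be solved in randomized time $2^{m^{0.67}}$. It follows that the best efficient approximation ratio for budgeted search is exactly $1/p$. When positives are polynomially rare, we prove a lower bound of $n^{1/5-\epsilon}$ for the linear kernel under the hypergraph dense versus random conjecture.

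## 1 Introduction

In active search, we label points from a pool of size $n$ one at a time, hoping to find members of a rare class. The standard example is screening a chemical library for active compounds. *Budgeted* search maximizes the number of positives found in a fixed number of queries. *Cost effective active search* (CEAS) minimizes the number of queries needed to find $T$ positives.

Jiang et al. [2019] proved that efficient CEAS policies have approximation ratio $\Omega(n^{0.16})$. Their instances encode the location of the positives with XOR, and the policy fails because the prior is hidden behind an oracle. A practitioner has neither difficulty. The model is known in full, and it says only that similar compounds tend to behave alike. One could therefore hope that a good nonmyopic policy has a guarantee for such models.

In this paper we rule this out for Gaussian process (GP) classifiers on binary fingerprints. Suppose each point is positive with prior probability $p$. Random screening has hit rate $p$, and no policy has hit rate above $1$. We prove that it is hard to distinguish these two extremes:

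- some policy has hit rate almost $1$;
- no policy has hit rate noticeably above $p$.

In the terminology that grew out of Håstad [2001], the problem is *approximation resistant*. The prior is explicit, all correlations are nonnegative, and the kernel is fixed in advance. Inference is not the obstacle, since the posterior is log-concave and can be sampled by standard methods [Lovász and Vempala, 2007].

We then show that the Bayesian linear classifier is hard within a factor $n^{1/5-\epsilon}$. Both results need complexity assumptions, because the prior is now part of the input.

## 2 Related work

Garnett et al. [2012] formulated Bayesian active search. Jiang et al. [2017] excluded constant-factor approximation in the budgeted setting, and Jiang et al. [2019] obtained the bound above for CEAS. Nguyen et al. [2021] and Nguyen and Garnett [2023] extended the budgeted bound to multifidelity and multiclass search. These proofs are unconditional, but all rely on a secret set hidden behind an oracle. The hardness result of Golovin and Krause [2011] concerns other utility functions. For GPs with real-valued feedback, Vanchinathan et al. [2015] give additive regret bounds in terms of information gain. We know of no earlier inapproximability result for active search with a GP classifier.

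Our instances hide a large set of points that uses few features. Related problems are known to be hard under the small set expansion hypothesis [Hardt and Moitra, 2013] or under average-case assumptions [Wang et al., 2016, Chlamtáč et al., 2017]. We need a worst-case reduction in which the alternative is almost lossless expansion.

Our reduction uses birthday repetition [Aaronson et al., 2014], as applied to densest subgraph by Braverman et al. [2017] and Manurangsi [2026]. Analyzing it by entropy is an idea of Braverman et al. We combine this with the blowing-up method of Ahlswede et al. [1976]. The policies in our upper bounds use the Occam argument of Blumer et al. [1987].

## 3 Gaussian process active search

Each point $x$ has a *fingerprint* $F_x$, a set of exactly $r$ features. The similarity of two points is $s(x,x')=|F_x\cap F_{x'}|/r$. We fix an efficiently computable kernel

$$\kappa(s)=\sum_{j\ge0}c_js^j,\qquad c_j\ge0,\quad c_0<\tfrac12,\quad c_1>0,\quad \kappa(1)\le1. \tag{1}$$

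The latent activities $f_x$ are jointly Gaussian with mean $0$ and variance $1$. Distinct points have covariance $\kappa(s(x,x'))$. A point is positive if $f_x\ge\tau$. Its prior probability is the *prevalence* $p=\bar\Phi(\tau)$, where $\bar\Phi$ is the standard normal tail.

Condition (1) covers:

- the linear kernel $s$, a Bayesian form of the additive model of Free and Wilson [1964];
- the Tanimoto kernel $s/(2-s)$;
- the squared exponential kernel $e^{-\lambda(1-s)}$ with $\lambda>\ln2$.

Multiplying a kernel by a positive constant below $1$ adds probit label noise.

A policy receives the fingerprints, $p$, and the target or budget, and may be randomized. Its cost is the number of queries until $T$ positives are found, or $n$ if the pool has fewer than $T$. We write OPT for the optimal expected cost and RAND for the expected cost of a uniformly random order.

### 3.1 Hardness of beating random screening

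**Theorem 1.** *Fix a kernel satisfying (1), $\beta\in(0,1)$, and $\sigma\in(\frac{2}{3-\beta},1)$. Let $p=p(n)$ and $\epsilon=\epsilon(n)$ be efficiently computable, with*

$$p\le\tfrac12,\qquad e^{-(\ln n)^\beta}\le\epsilon\le p/2 .$$

*A randomized reduction, running in time polynomial in $n$, maps a 3SAT formula with $m$ clauses to a pool of $n\le2^{m^\sigma}$ points with prevalence $p$ and a target $T$. With probability $1-o(1)$:*

1. *If the formula is satisfiable, some policy has expected cost at most $(1+\epsilon)T$. Its first $T$ queries find at least $(1-\epsilon)T$ positives in expectation.*
2. *Otherwise, every policy has expected cost at least $(1-\epsilon)\max(\mathrm{RAND},\,T/p)$. Its first $T$ queries find at most $(1+\epsilon)pT$ positives in expectation. This holds even if queries return $f_x$.*

*The fingerprints have size $r=(\epsilon^{-1}\ln n)^{O(1)}$.*

We use the randomized form of the Almost-Exponential Time Hypothesis, which Manurangsi [2026] proposed following the refutation of the exponential time hypothesis.

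**Hypothesis 1.** *For no $\sigma<1$ can a bounded-error algorithm decide 3SAT with $m$ clauses in time $2^{O(m^\sigma)}$.*

**Corollary 1.** *Assume Hypothesis 1, and let $\kappa,p,\epsilon$ be as above. No polynomial-time policy guarantees any of the following:*

- *expected cost at most $(1-2\epsilon)\,\mathrm{RAND}$ whenever $\mathrm{OPT}\le(1+\epsilon)T$;*
- *approximation ratio $(1-3\epsilon)/p$ for CEAS;*
- *a fraction $(1+4\epsilon)p$ of the optimal expected utility in budgeted search.*

The last bound is tight, since random screening always attains a fraction $p$. Taking $p$ small excludes every ratio $e^{(\ln n)^\beta}$ with $\beta<1$, for both problems. For constant $p$ and $\epsilon$ we may take $\beta$ near $0$, so the hypothesis is needed only for a single $\sigma>2/3$.

The proof hides a *series*: many points built from few features. A policy that knows the series can learn the effects of those features from one small batch, then select a second batch consisting almost entirely of positives. Without a series, nearly every query consists of features never seen before, so earlier labels say almost nothing about it.

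Two things distinguish this from the earlier proofs. First, the policy sees the whole prior, so the series must be hidden computationally. Second, the bound leaves no room for a constant-factor loss, so we must also exclude every modest advantage that adaptive selection might produce. The proof is in Appendix B.

### 3.2 Hardness with very rare positives

The next assumption is a special case of Conjecture 1.5 of Chlamtáč et al. [2017], with log-density $1$ and planted size $\sqrt N$.

**Hypothesis 2.** *For every constant $r\ge3$ and small $\delta>0$, no randomized polynomial-time algorithm distinguishes with high probability between the following $r$-uniform hypergraphs on $N$ vertices:*

- *a random one, in which each $r$-set is an edge independently with probability $N^{2-r}$;*
- *an arbitrary one in which some $\sqrt N$ vertices span at least $N^{1-\delta}$ edges.*

**Theorem 2.** *Assume Hypothesis 2. For every $\epsilon>0$, no polynomial-time CEAS policy has approximation ratio $n^{1/5-\epsilon}$, even for the linear kernel and fingerprints of constant size.*

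Thus a standard explicit model exceeds the exponent $0.16$ of Jiang et al. [2019], although conditionally. The proof is in Appendix C.

## 4 Hiding a series

The combinatorial core of Theorem 1 is a gap between two kinds of pools.

**Definition 1.** *An $(M,\eta)$-series is a set $S$ of $M$ points that together use at most $\eta M$ features, such that at most $\eta M^2$ pairs in $S\times S$ have intersecting fingerprints. A pool is $(M,\eta)$-diverse if every set $S$ of at most $M$ points uses at least $r|S|-\eta rM$ features.*

Call a point a *singleton* if it shares no feature with any other point.

**Proposition 1.** *Let $\beta,\sigma$ be as in Theorem 1, and let $\eta=\eta(n)\le1/2$ be efficiently computable with $\ln(1/\eta)=O((\ln n)^\beta)$. A randomized reduction, running in time polynomial in $n$, maps a 3SAT formula with $m$ clauses to a pool of $n\le2^{m^\sigma}$ points and an integer $M\in[n^{1/3},n^{1/2}]$. We have $r=O(\eta^{-2}\ln n)$, and all but at most $\sqrt n$ points are singletons. With probability $1-o(1)$, the pool contains an $(M,\eta)$-series if the formula is satisfiable, and is $(M,\eta)$-diverse otherwise.*

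Points will be long, consistent tuples of literals, and features will be random subtuples. A satisfying assignment yields many tuples with few subtuples. We show that nothing else does, even if only a tiny fraction of each tuple's subtuples must be covered. The proof is in Appendix A.

## 5 Conclusion

The hardness of active search does not depend on XOR or on oracle access. It persists for standard GP classifiers, where random screening already attains the best worst-case ratio for budgeted search. Any better guarantee for an efficient policy must therefore restrict the pool as well as the kernel.

Our results are worst-case and conditional. They do not cover the $k$-nn rule used in the experiments of Jiang et al. [2019], which in general does not define a joint prior. We do not know whether Theorem 1 can be strengthened to NP-hardness, or whether $1/5$ is the right exponent.

# Appendix

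Instances are assumed sufficiently large. Entropy $H$ is in nats, and $H_2$ is the binary entropy function.

## A Hardness of finding a series

Let $m_0$ be the number of clauses of the input formula. By Dinur [2007], for some constant $\gamma\in(0,1)$ we can compute in polynomial time a 3CNF formula with $m=m_0(\log m_0)^{O(1)}$ clauses as follows. It is satisfiable if the input is. Otherwise no assignment satisfies more than $(1-\gamma)m$ of its clauses.

Form the usual graph on the set $V$ of $3m$ literal occurrences, repeating literals in short clauses. Two occurrences are adjacent if they lie in the same clause or contradict each other. The independence number is $m$ in the satisfiable case and at most $(1-\gamma)m$ otherwise.

For an integer $a\le m$, let $\mathcal I\subseteq V^{4a}$ be the set of tuples with no two adjacent entries. Repeated entries are allowed. For $x\in\mathcal I$, let $\mu_x$ be the law of the first $a$ entries of a uniformly random permutation of $x$.

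**Lemma 1.** *There is $c=c(\gamma)>0$ with the following property. Suppose the independence number is at most $(1-\gamma)m$ and $1\le L\le c\,a^3/(m\ln m)^2$. If $U\subseteq V^a$ and $|U|\le e^Lm^a$, then at most $e^{-L}m^{4a}$ tuples $x\in\mathcal I$ have $\mu_x(U)\ge e^{-L}$.*

*Proof.* **High entropy forces edges.** For a distribution $\nu$ on $V$, let $e(\nu)$ be the probability that two independent samples are adjacent. We claim that for some $C=C(\gamma)\ge1$,

$$H(\nu)\le\ln m-\gamma/4+Cm\,e(\nu). \tag{2}$$

Choose $b\in(0,1/6)$ with $H_2(3b)+6b\le\gamma/4$. Let $V_1=\{v:\nu(v)\ge b/m\}$, so the mass outside $V_1$ is at most $3b$. If $|V_1|\le(1-\gamma/2)m$, conditioning on membership in $V_1$ gives

$$H(\nu)\le\ln m-\gamma/2+H_2(3b)+6b\le\ln m-\gamma/4.$$

Otherwise a maximal matching in $V_1$ covers at least $\gamma m/2$ vertices, because the uncovered vertices are independent. Then $e(\nu)\ge\gamma b^2/(2m)$. Since $H(\nu)\le\ln(3m)$, inequality (2) holds with $C=4/(\gamma b^2)$.

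**Conditional entropy decays.** Let $\mathcal F$ be the set of tuples being counted, which we may assume nonempty. Let $X$ be uniform on $\mathcal F$. The set is closed under permuting coordinates, so $X$ is exchangeable. Put $h_j=H(X_j\mid X_{<j})$. Then

$$h_j-h_{j+1}=I(X_j;X_{j+1}\mid X_{<j})\ge0.$$

Given $X_{<j}$, the entries $X_j$ and $X_{j+1}$ have a common law $\nu$ and are never adjacent. Their mutual information is therefore at least $-\ln(1-e(\nu))\ge e(\nu)$. Put $u_j=h_j-\ln m+\gamma/4$. Averaging (2) gives $u_j\le Cm(u_j-u_{j+1})$, that is,

$$u_{j+1}\le\Big(1-\frac1{Cm}\Big)u_j. \tag{3}$$

**The first $a$ entries have low entropy.** Fix $x\in\mathcal F$, and let $D$ be the Hamming distance to $U$ of a sample from $\mu_x$. Expose the $a$ sampled indices in turn. Swapping two indices changes at most two entries, so the Doob martingale of $D$ has increments at most $2$. Azuma's inequality gives

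$$e^{-L}\le\Pr(D=0)\le e^{-(\mathbb ED)^2/(8a)}.$$

Hence $\mathbb ED\le\vartheta a$, where $\vartheta=\sqrt{8L/a}\in[m^{-1/2},1/2]$.

The law of $(X_1,\dots,X_a)$ is the average of these $\mu_x$. Its expected distance from a nearest element of $U$ is thus at most $\vartheta a$. Describe that element first, then apply Fano's inequality to each coordinate and use concavity:

$$H(X_1,\dots,X_a)\le\ln|U|+aH_2(\vartheta)+a\vartheta\ln(3m)\le a(\ln m+\delta).$$

Here $\delta=3\vartheta\ln m\le9\sqrt c\,a/m$. We used $L/a\le\vartheta$ and $H_2(\vartheta)\le\vartheta\ln m$.

**Counting.** Since $h_j$ is nonincreasing, $h_j\le\ln m+\delta$ for $j\ge a$. For $j>2a$, iterating (3) gives $u_j\le e^{-a/(Cm)}(\gamma/4+\delta)$, and so

$$h_j\le\ln m+\delta-\frac{\gamma a}{8Cm}.$$

Summing over all $4a$ coordinates,

$$\ln|\mathcal F|\le4a\ln m-\Big(\frac{\gamma}{4C}-36\sqrt c\Big)\frac{a^2}{m}.$$

As $L\le ca^2/m$, this is at most $4a\ln m-L$ for small $c$. ∎

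*Proof of Proposition 1.* It suffices to prove diversity with $4\eta$ in place of $\eta$, and then rescale $\eta$. Choose $\sigma'\in(\frac2{3-\beta},\sigma)$ and set

$$a=\lceil m^{\sigma'}\rceil,\quad n=(3m)^{8a},\quad M=m^{4a},\quad r=\lceil\eta^{-2}\ln(n+1)\rceil,\quad J=\Big\lfloor\frac{\eta M}{rm^a}\Big\rfloor.$$

Then $n\le2^{m_0^\sigma}$ and $n^{1/3}\le M\le n^{1/2}$. Also $r/\eta=n^{o(1)}$ and $J\ge n^{1/4-o(1)}$.

**Construction.** Each $x\in\mathcal I$ is a point. Independently for each $x$ and each $i\in[r]$, draw $v\sim\mu_x$ and a uniform $j\in[J]$, and put the feature $(i,v,j)$ in $F_x$. This gives at most $\sqrt n$ points. Add singletons to reach $n$.

**Satisfiable case.** Let $I$ be an independent set of size $m$, and let $S=I^{4a}$. These $M$ points use at most $rm^aJ\le\eta M$ features. The expected fraction of intersecting pairs is at most $1/M+r/J=o(\eta)$. By Markov's inequality, $S$ is a series with probability $1-o(1)$.

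**Unsatisfiable case.** Singletons do not affect diversity. Fix $S\subseteq\mathcal I$ with $|S|\le M$, and define

$$\Delta=r|S|-\Big|\bigcup_{x\in S}F_x\Big|,\qquad U=\Big\{v:\sum_{x\in S}\mu_x(v)>\eta J\Big\}.$$

Then $|U|\le M/(\eta J)\le e^Lm^a$ for $L=\ln(2r/\eta^2)$. Since $\sigma'(3-\beta)>2$, we have $L=O((a\ln m)^\beta)=o(a^3/(m\ln m)^2)$. Lemma 1 yields

$$\sum_{x\in S}\mu_x(U)\le2e^{-L}M\le2\eta M.$$

The quantity $\Delta$ is at most the number of draws that coincide with a draw of another point of $S$. A draw with $v\notin U$ does so with probability at most $\eta$. Hence $\mathbb E\Delta\le3\eta rM$.

Changing one of the $r|S|$ draws changes $\Delta$ by at most $1$. McDiarmid's inequality gives

$$\Pr(\Delta>4\eta rM)\le e^{-2\eta^2rM}\le(n+1)^{-2M}.$$

A union bound over the at most $(n+1)^M$ sets $S$ finishes the proof. ∎

## B Hardness of beating random screening

We begin with two facts about the model.

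**Observation 1.** *The activities can be represented as*

$$f_x=\sqrt{c_0}\,Z+\sum_{\emptyset\ne A\subseteq F_x}W_A+\xi_x,$$

*where all variables are independent centered Gaussians and $Z$ is standard. Moreover $\operatorname{Var}W_{\{v\}}\ge c_1/r$, and for $|F|\le r$,*

$$\sum_{\emptyset\ne A\subseteq F}\operatorname{Var}W_A=\kappa(|F|/r)-c_0\le|F|/r. \tag{4}$$

*Proof.* Take $\operatorname{Var}\xi_x=1-\kappa(1)$ and $\operatorname{Var}W_A=\sum_{j\ge1}c_jr^{-j}\,\#\{\text{surjections }[j]\to A\}$. Counting maps $[j]\to F$ by their image gives (4), and with it the required covariances. ∎

Let $p_Z=\bar\Phi\big((\tau-\sqrt{c_0}Z)/\sqrt{1-c_0}\big)$ be the prevalence given $Z$. Its mean is $p$, and it equals $p$ when $c_0=0$.

**Observation 2.** *There are $\theta\in(0,1)$ and $C_0$, depending only on $\kappa$, with $\mathbb E\,p_Z^{-1-\theta}\le p^{-C_0}$.*

*Proof.* Choose $\theta$ with $(1+\theta)^3c_0<1-c_0$. For all real $z$ we have $\bar\Phi(z)\ge c_\theta e^{-(1+\theta)z^2/2}$, with $c_\theta>0$. Also

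$$(\tau-\sqrt{c_0}Z)^2\le(1+1/\theta)\tau^2+(1+\theta)c_0Z^2.$$

Integrating over $Z$ bounds the expectation by $e^{O(1+\tau^2)}$. Finally, $\tau^2\le2\ln(1/p)$ and $p\le1/2$. ∎

*Proof of Theorem 1.* **Parameters.** Fix $C_1$ such that $\bar\Phi\big(4\sqrt{\ln(1/\alpha)/c_1}\big)\ge4\alpha^{C_1}$ for all $\alpha\in(0,1/2]$. Set

$$\alpha=\epsilon^{C_2},\qquad T=\lfloor\epsilon^{C_3}M\rfloor,\qquad t=T/M,\qquad \eta=(\epsilon/\ln n)^{C_4},$$

and take the pool of Proposition 1. Since $\epsilon=n^{-o(1)}$, we have $t\ge\epsilon^{C_3}/2$. Choosing the constants $C_2,C_3,C_4$ large, in this order, ensures

$$11\alpha+2(10\alpha)^{\theta/2}p^{-C_0}\le\epsilon, \tag{5}$$

$$t\le\alpha^{C_1},\qquad t^\theta p^{-C_0}\le\epsilon/4, \tag{6}$$

$$\eta\le\frac{\alpha^4t^3}{4\ln(M+1)},\qquad 2\eta^{1/4}\sqrt{\ln n}+2\sqrt\eta+\frac1n\le\epsilon^2t. \tag{7}$$

**Upper bound when there is a series.** Let $S$ be the series. Define

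$$u=2\sqrt{\ln(1/\alpha)},\qquad \ell_x=\sum_{v\in F_x}W_{\{v\}},\qquad Q^*=\{x\in S:\ell_x\ge2u\}.$$

Since $\bar\Phi(u)\le\alpha^2\le p$, we have $u\ge\tau$. We show that each of three events fails with probability at most $\alpha$.

(a) *$|Q^*|\ge2T$.* As $\operatorname{Var}\ell_x\ge c_1$, condition (6) gives $\mathbb E|Q^*|\ge4T$. Points with disjoint fingerprints have independent $\ell_x$, so $\operatorname{Var}|Q^*|\le\eta M^2$. By Chebyshev's inequality, the failure probability is at most $\eta/(4t^2)\le\alpha$.

(b) *At most an $\alpha$ fraction of $Q^*$ is negative.* The residual $f_x-\ell_x$ is independent of all the $W_{\{v\}}$ and has variance at most $1$. Given these weights, a point of $Q^*$ is negative with probability at most $\bar\Phi(u)\le\alpha^2$. Apply Markov's inequality.

For the third event, let $\mathcal Q$ be the family of sets $\{x\in S:\sum_{v\in F_x}w_v\ge2u\}$ over all real weights $w$. It contains $Q^*$ and $S$. These sets are cut out by halfspaces in dimension at most $\eta M$, and $\eta M\ge1$. Sauer's lemma gives $|\mathcal Q|\le(M+1)^{2\eta M}$.

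The policy's first batch consists of $k=\lfloor\alpha T\rfloor\ge\alpha T/2$ independent uniform draws from $S$. For $Q\in\mathcal Q$, let $\hat N(Q)$ be $M/k$ times the number of draws that are negative points of $Q$.

(c) *Every $\hat N(Q)$ is within $\alpha T$ of the number of negatives in $Q$.* Condition on the labels. By Hoeffding's inequality, (7), and $\eta M\ge1$, the failure probability is at most

$$2|\mathcal Q|e^{-\alpha^3t^3M}\le2e^{-\alpha^3t^3M/2}\le2e^{-2/\alpha}\le\alpha.$$

Among sets $Q\in\mathcal Q$ with $|Q|\ge2T$, the policy picks one minimizing $\hat N(Q)/|Q|$. Under (a)–(c), comparison with $Q^*$ shows that at most a $2\alpha$ fraction of $Q$ is negative. The second batch is a uniformly random set of $2T$ points of $Q$, with known labels reused. Its number $Y$ of negatives satisfies

$$\mathbb EY\le2T(2\alpha+3\alpha)=10\alpha T.$$

Together the batches contain at least $2T$ points and at most $\alpha T+Y$ negatives. So the first $T$ queries find at least $(1-11\alpha)T$ positives in expectation. If we stop at the target, the batches cost at most $(1+11\alpha)T$ in expectation.

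The batches miss the target only if $Y>T$, which has probability at most $10\alpha$. In that case the policy queries the singletons outside $S$, then all other points. There are at least $n/2$ such singletons. Given $Z$, their labels are independent Bernoulli$(p_Z)$ variables, independent of the batches. The extra cost is at most twice the waiting time for $T$ successes in an infinite extension of this sequence, so its conditional mean is at most $2T/p_Z$. By Hölder's inequality, Observation 2 and (5),

$$\mathbb E[\text{cost}]\le(1+11\alpha)T+2T(10\alpha)^{\theta/2}p^{-C_0}\le(1+\epsilon)T.$$

**Lower bound when the pool is diverse.** Consider any policy that stops after a possibly random number $B\le M$ of queries. We claim

$$\mathbb E[\text{positives found}\mid Z]\le p_Z\,\mathbb E[B\mid Z]+\epsilon^2T. \tag{8}$$

Fix $Z$ and the policy's random bits. When $x$ is queried, reveal $\xi_x$ and all $W_A$ with $A\subseteq F_x$. This determines $f_x$. Given the history, the unrevealed variables keep their prior laws.

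Let $x_i$ be the $i$th query, and let $o_i$ be the fraction of $F_{x_i}$ that appeared in earlier queries. Diversity gives $\sum_{i\le B}o_i\le\eta M$. Thus at most $\sqrt\eta M$ steps have $o_i>\sqrt\eta$.

A policy might still seek out points whose few known weights are unusually large. For each $x$, let $R_x(i)$ be the sum of the $W_A$, $A\subseteq F_x$, revealed before step $i$. Let $\Sigma_x(i)$ be the sum of their variances. By (4), $\Sigma_{x_i}(i)\le o_i$.

The variables revealed at each step are selected using only the past. So for any $\lambda$, the process $\exp(\lambda R_x(i)-\lambda^2\Sigma_x(i)/2)$ is a martingale with mean $1$. Take

$$\lambda=2\eta^{-1/4}\sqrt{\ln n},\qquad b=2\eta^{1/4}\sqrt{\ln n}.$$

If $R_x(i)\ge b$ and $\Sigma_x(i)\le\sqrt\eta$, the martingale is at least $n^2$. By the maximal inequality and a union bound over $x$, the probability that this ever happens is at most $1/n$.

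Call step $i$ *fresh* if $o_i\le\sqrt\eta$ and $R_{x_i}(i)<b$. This is determined before the query. The expected number of other steps is at most $(\sqrt\eta+1/n)M$.

Given the history at a fresh step, $f_{x_i}$ is Gaussian with mean at most $\sqrt{c_0}Z+b$. Its variance lies in $[1-c_0-\sqrt\eta,\,1-c_0]$. The function $\bar\Phi((\tau-\mu)/\sqrt v)$ increases in $\mu$, and both partial derivatives have absolute value at most $1$ when $v\ge1/4$. So the query is positive with probability at most $p_Z+b+\sqrt\eta$. Summing over steps and using (7) proves (8).

Taking $B=T$ in (8) gives at most $pT+\epsilon^2T\le(1+\epsilon)pT$ expected positives.

For CEAS, take $B=\min(\text{cost},M)$. The policy has found $T$ positives unless its cost exceeds $M$, which has conditional probability at most $\mathbb E[B\mid Z]/M$. Hence (8) gives

$$\mathbb E[B\mid Z]\ge\frac{(1-\epsilon^2)T}{p_Z+t}.$$

Let $\rho=\mathbb E[1/p_Z]$, which is at least $1/p$ by Jensen's inequality. We have $1/p_Z-1/(p_Z+t)\le t^\theta p_Z^{-1-\theta}$. Observation 2, (6), and $\epsilon\le1/4$ now give

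$$\mathbb E[\text{cost}]\ge(1-\epsilon^2)(\rho-\epsilon/4)T\ge(1-\epsilon/2)\rho T. \tag{9}$$

**Comparison with random screening.** If the pool has $P$ positives, a random order has expected cost at most $T(n+1)/(P+1)$, including when $P<T$. Given $Z$, the positives among the $n'\ge n-\sqrt n$ singletons are binomial. Therefore $\mathbb E[1/(P+1)\mid Z]\le1/((n'+1)p_Z)$, and $\mathrm{RAND}\le(1+\epsilon/2)\rho T$. Together with (9), this completes the proof. ∎

*Proof of Corollary 1.* Apply Theorem 1, using budget $T$ in the budgeted case. Each listed guarantee would separate the satisfiable case from the unsatisfiable one by at least $\epsilon pT$ in expected cost or utility, relative to its benchmark.

Labels can be sampled from the explicit covariance matrix in polynomial time, to any inverse polynomial error in total variation. Costs and utilities are at most $n$. Polynomially many simulations of the policy and of random screening therefore detect the gap. This decides 3SAT in time $2^{O(m^\sigma)}$. ∎

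## C Hardness with very rare positives

*Proof of Theorem 2.* Fix a small $\delta>0$, and set

$$c=\lceil3/\delta\rceil,\qquad h=2c,\qquad b=3hc/\delta.$$

Then choose $r$ large in terms of $\delta$, and let $N\to\infty$. We omit rounding. For the linear kernel, $f_x=r^{-1/2}\sum_{v\in F_x}g_v$ with independent standard normal weights $g_v$.

**Observation 3.** *With high probability the random hypergraph satisfies:*

1. *it has $\Omega(N^2)$ and at most $N^2$ edges;*
2. *any two edges share at most four vertices;*
3. *any $k\le N^{1-\delta}$ edges cover at least $(r-c)k$ vertices.*

*Proof.* The first item is binomial concentration. The expected number of pairs violating the second is $O(1/N)$. If the third fails, some set of $v=(r-c)k$ vertices contains $k$ edges. This has probability at most

$$(eN/v)^v(v^rN^{2-r})^k\le(e^rr^cN^{2-\delta c})^k,$$

and the sum over $k\ge1$ is $o(1)$. ∎

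We can check that the input has at most $N^2$ edges and satisfies the second item, and declare it nonrandom otherwise. So assume both properties in either case.

**Construction.** Choose a prime $d\in[N^\delta,2N^\delta]$ and $w=N^{1/2-\delta}$ distinct polynomials of degree below $c$ over $\mathbb F_d$. Each edge $\{v_1<\dots<v_r\}$ becomes a *block* of $w$ points. The point for polynomial $P$ has fingerprint $\{(v_i,P(i)):i\in[r]\}$. Any two points share at most $c$ features.

The pool consists of $N^\delta$ copies of this collection on disjoint features, so $n\le N^{5/2}$. Set

$$p=N^{-1/2},\qquad T=N^{1-2\delta}/4.$$

Then $\tau^2=(1-o(1))\ln N$.

**Upper bound in the dense case.** Fix $N^{1-\delta}$ edges on $\sqrt N$ vertices. In each copy, their blocks contain $4T$ positives in expectation. Considering the sum of their activities shows that two distinct points are both positive with probability at most

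$$e^{-\tau^2/(1+c/r)}\le p^2N^{\delta/2}.$$

By the Paley–Zygmund inequality, these blocks contain at least $2T$ positives with probability at least $N^{-\delta/2}/8$. The copies are independent. So the union $S$ of these blocks over all copies contains at least $2T$ positives, except with probability at most $N^{-3}$.

The set $S$ has $N^{3/2-\delta}$ points and uses $K\le2N^{1/2+2\delta}$ features. It has at most $(|S|+1)^{K+1}$ labelings by halfspaces. Query

$$\frac{|S|}{T}\big((K+1)\ln(|S|+1)+3\ln N\big)=O(N^{1+3\delta}\ln N)$$

independent uniform points of $S$. Except with probability at most $N^{-3}$, every consistent halfspace errs on at most $T$ points of $S$.

Choose one and query its predicted positives. They include at least $T$ positives and at most $T$ negatives, so $2T$ more queries suffice. Failures cost at most $n$. Hence $\mathrm{OPT}\le N^{1+4\delta}$.

**Lower bound in the random case.** Let $\mathcal E$ be the event that every weight is at most $2\sqrt{\ln N}$. There are at most $2N^{1+2\delta}$ weights, so $\Pr(\mathcal E)=1-o(1)$.

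For a fixed set $Q$ of points, call a feature *shared* if it belongs to two or more of them. Suppose $j$ points of $Q$ have at most $b$ shared features each. Given the shared weights, the labels in $Q$ are independent, so

$$\Pr(\mathcal E\text{ and all of }Q\text{ positive})\le\bar\Phi\Big(\tau-2b\sqrt{(\ln N)/r}\Big)^j\le N^{-(1-\delta)j/2}. \tag{10}$$

Among $h$ points of one block, each has at most $hc\le b$ shared features. By (10), the probability that $\mathcal E$ holds and some block has at least $h$ positives is at most

$$N^{2+\delta}w^hN^{-(1-\delta)h/2}=N^{2+\delta-\delta c}=o(1).$$

Now let $Q$ have $T$ points, at most $h$ per block. Consider the at most $T$ edges whose blocks meet $Q$, treating copies as disjoint hypergraphs. By the third item of Observation 3, at most $2cT$ of their vertex–edge incidences involve a vertex lying in more than one of them.

These incidences account for at most $2hcT$ occurrences of shared features. Sharing within blocks accounts for at most $hcT$ more. So all but $\delta T$ points of $Q$ have at most $b$ shared features, and the probability in (10) is at most $N^{-(1/2-\delta)T}$.

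Fix a policy's random bits and let $B=N^{3/2-4\delta}<n$. If the policy reaches the target within $B$ queries, the times of its first $T$ positives determine its whole history. They therefore determine the set $Q$ of those positives. A union bound over these times bounds its success probability by

$$o(1)+\binom BT N^{-(1/2-\delta)T}\le o(1)+(4eN^{-\delta})^T=o(1).$$

Every policy thus has expected cost at least $B/2$.

**Distinguishing the cases.** A policy with ratio $n^{1/5-4\delta}\le N^{1/2-10\delta}$ has expected cost at most $N^{3/2-6\delta}=o(B)$ in the dense case. Simulating it would distinguish the two cases, contradicting Hypothesis 2. Taking $\delta\le\epsilon/4$ proves the theorem. ∎
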